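# How Much Too Strong Are the Edge-over-Random Conditions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiclass boosting, every fixed edge-over-random condition demands more than boostability. We ask how deep a decision tree, built from a space that is boostable with margin $\gamma$ on $k$ labels, must be to meet this demand. For the uniform baseline and small $\gamma$, depth $\Theta(k^2\log(1/\gamma))$ is necessary and sufficient. At a larger depth $r$, the best edge that can be guaranteed is $\exp(-\Theta(k^2\log^2(1/(\gamma^2r))))$, until $r$ approaches $1/\gamma^2$. We also show that rational approximation of the argmax of $k$ numbers with a common denominator needs degree quadratic in $k$, although nearly linear degree suffices for each coordinate.

**Keywords:** multiclass boosting, weak learning condition, decision trees, rational approximation

## 1. Introduction

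A weak learning condition determines how simple the weak classifiers may be. Mukherjee and Schapire (2011) identified the minimal condition for multiclass boosting, which holds exactly when some weighted plurality vote is correct on all the training data. They also introduced the edge-over-random conditions, each of which asks the weak learner to match a fixed, slightly informed random guesser. These are easier to work with, especially when the guesser is nearly uniform. However, each of them rejects some boostable spaces.

This does not tell us whether the extra demand is mild or severe. The usual remedy for a failing weak learner is to let it grow larger trees, and the experiments of Mukherjee and Schapire vary exactly this parameter. In this paper, we ask how far the trees must grow. If a space is boostable with margin $\gamma$, at what depth do trees built from it satisfy a fixed condition, and with what edge?

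For baselines bounded away from uniform the answer is simple: the depth must be of order $1/\gamma^2$, up to factors depending on the baseline and on the number of labels $k$. The uniform baseline is different. We show that it can be met at depth about $k^2\log_2(1/\gamma)$, and that this is optimal. The edge, however, is quasi-polynomially small in $\gamma$, and it stays so even at depth $\gamma^{-1.99}$. We determine the tradeoff between depth and edge up to absolute constants in the exponent. The bounds match once $\log(1/\gamma)$, or $\log(1/(\gamma^2r))$ for the edge at depth $r$, exceeds a constant times $\log^4k$. Somewhat weaker lower bounds hold down to a constant times $\log k$.

The main difficulty is the factor $k^2$. Only $k-1$ comparisons, those involving the correct label, matter on any one example, and each one-against-all problem can be solved at depth nearly linear in $k$. The lower bound must therefore involve all labels together. We turn a vote over trees into a polynomial in one score per label, and show that it nearly vanishes when three leading scores are close. We then view the scores as random points in the complex plane, with density weighted by the polynomial. Near-vanishing makes the points repel, $k$ repelling points have second moment of order $k^2$, and the second moment is controlled by the degree.

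**Previous work.** The uniform baseline also underlies the online boost-by-majority algorithm of Jung et al. (2017). Its dual form is the sum-to-zero separability of Lee et al. (2004). Brukhim et al. (2021, 2023) study how other resources, such as samples and oracle calls, depend on $k$ under different weak learning assumptions.

The closest results concern intersections of halfspaces. Using the approximants of Newman (1964), Beigel et al. (1995) and Klivans et al. (2004) obtain one-against-all polynomials of degree $O(k\log k\log(1/\gamma))$. Beygelzimer et al. (2019) use such polynomials to convert argmax separability into one-against-all separability with margin $2^{-\tilde O(k\log^2(1/\gamma))}$. Sherstov (2013) proved that the intersection of two majorities on $n$ bits has threshold degree $\Omega(\log n)$, and Bun et al. (2019) proved a corresponding quasi-polynomial bound on sign-rank. For constant $k$, the order of our depth bound follows from these works, and Sherstov's theorem is the base of our induction. To our knowledge, the quadratic dependence on $k$ and the tradeoff between depth and edge are new.

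Our construction uses the paired-comparison weights on rankings studied by Mallows (1957). Passing from repulsion to a second moment through a density bound is an idea from work on the Laughlin state (Rougerie and Yngvason, 2015), where the polynomials vanish exactly when points collide.

## 2. Framework

The labels are $[k]=\{1,\dots,k\}$ with $k\ge3$, and $0<\gamma\le1/2$. The Euclidean norm is $|\cdot|$. The letters $c,C,C'$ denote positive absolute constants, which may change between statements.

Fix a finite training set $\{(x_i,y_i)\}$ and a space $\mathcal H$ of classifiers with values in $[k]$. A distribution $\lambda$ on $\mathcal H$ gives example $i$ the *votes* $v_i(l)=\Pr_{h\sim\lambda}[h(x_i)=l]$. We call $\mathcal H$ *$\gamma$-boostable* if some $\lambda$ has
$$v_i(y_i)\ge v_i(l)+\gamma\qquad\text{for all } i \text{ and } l\ne y_i .$$
This is the dual form of the minimal condition, in its AdaBoost.MR formulation.

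Let $\mathcal C^{\rm eor}$ consist of the cost matrices with $C(i,y_i)\le C(i,l)$ for all $i,l$. Let $\mathbf B$ be a baseline whose rows are distributions. The space $\mathcal H$ satisfies $(\mathcal C^{\rm eor},\mathbf B)$ if for each $\mathbf C\in\mathcal C^{\rm eor}$ some $h\in\mathcal H$ has $\sum_iC(i,h(x_i))\le\sum_{i,l}C(i,l)B(i,l)$.

**Lemma 1.** *$\mathcal H$ satisfies $(\mathcal C^{\rm eor},\mathbf B)$ if and only if some $\lambda$ has $v_i(l)\le B(i,l)$ for all $i$ and $l\neq y_i$.*

**Proof.** By the minimax theorem, the condition holds if and only if a single $\lambda$ has expected cost at most that of $\mathbf B$ on every $\mathbf C$. The difference in costs is
$$\sum_i\sum_{l\ne y_i}\big(C(i,l)-C(i,y_i)\big)\big(v_i(l)-B(i,l)\big),$$
and the first factors are arbitrary non-negative numbers. ∎

The uniform baseline $\mathbf U_\varepsilon$ puts weight $(1-\varepsilon)/k$ on each incorrect label. The *uniform edge* of a space is the largest $\varepsilon$ for which it satisfies $(\mathcal C^{\rm eor},\mathbf U_\varepsilon)$.

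Let $\mathcal H^{(r)}$ consist of the decision trees of depth at most $r$ whose nodes branch on the value of a classifier in $\mathcal H$ and whose leaves carry labels. It contains the constant classifiers, so its uniform edge is non-negative. We study two worst-case quantities, taken over all training sets and all $\gamma$-boostable $\mathcal H$:

- $r^*(k,\gamma)$ is the least $r$ for which $\mathcal H^{(r)}$ always has positive uniform edge.
- $\varepsilon^*(k,\gamma,r)$ is the infimum of the uniform edges of $\mathcal H^{(r)}$.

All our lower bounds use the *plurality instance* $\mathcal I_n$. Its examples are the strings in $[k]^n$ in which one symbol occurs at least $\gamma n$ more times than each other symbol, labeled by that symbol. Its weak classifiers are the $n$ coordinates. The uniform $\lambda$ shows that it is $\gamma$-boostable. Here $\mathcal H$ consists of stumps, and $\mathcal H^{(r)}$ of ordinary decision trees on categorical features. We may assume that no path reads a coordinate twice.

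## 3. The price of a fixed condition

### 3.1 Conditions far from uniform

A standard testing argument handles every condition that requires accuracy noticeably above $1/k$.

**Theorem 2.** *For large $n$ and any $r\ge1$, every distribution on $\mathcal H^{(r)}$ gives some example of $\mathcal I_n$ the vote $v_i(y_i)\le 1/k+2\gamma\sqrt{kr}$.*

**Proof.** Feed the random tree a string of independent uniform symbols. Some label $y$ is output with probability at most $1/k$. Now draw the symbols from $p(l)=(1-2\gamma)/k+2\gamma\mathbb 1[l=y]$ instead. The relative entropy of $p$ from uniform is at most its $\chi^2$-divergence $4\gamma^2(k-1)$. The tree reads at most $r$ symbols, so by Pinsker's inequality it outputs $y$ with probability at most $1/k+\gamma\sqrt{2kr}$. For large $n$, the string is an example labeled $y$ with probability at least $1-\gamma/2$. The claim follows since $\gamma\sqrt{2kr}+\gamma/2\le2\gamma\sqrt{kr}$. ∎

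By Lemma 1, a baseline with $B(i,y_i)\ge1/k+\beta$ for all $i$ therefore needs depth at least $\beta^2/(4k\gamma^2)$. The common condition of AdaBoost.M1 and AdaBoost.MH requires $v_i(y_i)>1/2$, so it needs depth at least $1/(144k\gamma^2)$. Conversely, the plurality of $r$ draws from $\lambda$ outputs a given incorrect label with probability at most $e^{-r\gamma^2/2}$. Hence depth $\lceil2\gamma^{-2}\ln(1/b_0)\rceil$ meets any baseline whose entries are at least $b_0$.

### 3.2 The uniform condition

We now state our main results. Write
$$d_\gamma=\lceil\log_2(1/\gamma)\rceil+1,\qquad \theta(L)=\exp\!\big(-C(\ln^4k/L)^{1/3}\big).$$
The factor $\theta(L)$ is at least an absolute constant when $L\ge\ln^4k$. We always take $C'$ large enough that $\theta(L)\ge1/k$ for $L\ge C'\ln k$.

**Theorem 3 (Depth).** *For all $k$ and $\gamma$, we have $r^*(k,\gamma)\le k(k-1)d_\gamma$. If $L=\ln(1/\gamma)\ge C'\ln k$, then*
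$$r^*(k,\gamma)\ge c\,\theta(L)\,k^2L .$$

**Theorem 4 (Edge).** *Suppose $r\ge1$ and $\Lambda=\ln\frac1{\gamma^2r}\ge C'\ln k$. Then*
$$\varepsilon^*(k,\gamma,r)\le\exp\!\big(-c\,\theta(\Lambda)\,k^2\Lambda^2\big).$$
*If also $r\ge k(k-1)d_\gamma$, then $\varepsilon^*(k,\gamma,r)\ge\exp(-Ck^2\Lambda^2)$.*

Even at a polynomial margin $\gamma=k^{-a}$ with $a$ a large constant, the depth needed is at least $c\,k^{2-O(a^{-1/3})}$. For fixed $k$, an edge polynomial in $\gamma$ requires depth $\gamma^{-2}\exp(-O(\sqrt{\ln(1/\gamma)}))$. Such a tree is nearly deep enough to compute the plurality of $1/\gamma^2$ weak classifiers by itself.

## 4. Meeting the uniform condition

We give each ranking of the labels a weight, and then move votes from the label ranked second to the label ranked first. Every incorrect label will be second more often than first, so it loses votes.

A *comparison* of labels $a,b$ is a random tree with leaves in $\{-1,+1\}$. Let $\xi_{ab}$ be its mean on a given example. We say that the comparisons have *bias* $\delta$ if, on every example, $\xi_{ab}=-\xi_{ba}$ for all $a\ne b$, and $\xi_{yl}\ge\delta$ for the correct label $y$ and all $l\neq y$.

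**Lemma 5.** *If there are comparisons of depth $t$ and bias $2^{1-d}$, for an integer $d\ge1$, then trees of depth $k(k-1)dt$ have uniform edge at least $\exp(-Ck^2d^2)$.*

**Proof.** Define
$$Q_0(\xi)=\prod_{j=0}^{d-1}\Big(\frac{\xi+2^{-j}}2\Big)^2,\qquad q=Q_0(0)=2^{-d(d+1)},\qquad Q=\frac{Q_0}2+\frac q6 .$$
For $\xi\in[2^{1-d},1]$, some $j$ has $2^{-j}\le\xi\le2^{1-j}$. Replacing $\xi$ by $-\xi$ shrinks that factor by at least $9$ and increases no other. Since also $Q_0(\xi)\ge q$, we get $Q(-\xi)\le Q(\xi)/3$.

Fix an example with label $y$, and give each permutation $\pi$ of $[k]$ the weight
$$w(\pi)=\prod_{a<b}Q(\xi_{\pi_a\pi_b})\ \ge\ (q/6)^{\binom k2}.$$
Moving $y$ from position $j$ to the front multiplies the weight by at least $3^{j-1}$. For each $j\ge2$, this move is a bijection from the rankings with $l$ first and $y$ in position $j$ to those beginning $(y,l)$. Since $\sum_{j\ge2}3^{1-j}=1/2$,
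$$\sum_{\pi_1=l}w(\pi)\le\frac12\sum_{\pi_1=y,\ \pi_2=l}w(\pi)\qquad(l\ne y).\tag{1}$$

Now build a random tree. Draw $\pi$ uniformly. In the formula for $w(\pi)$, substitute an independent comparison into each of the $2d\binom k2$ linear factors. The result $W$ lies in $[-1,1]$ and has mean $w(\pi)$ given $\pi$. Output label $l$ with probability
$$\frac{1+W\,(\mathbb 1[\pi_1=l]-\mathbb 1[\pi_2=l])}k .$$
All the randomness can be drawn in advance, so this is a distribution on trees of depth $k(k-1)dt$. By (1), each $l\neq y$ has
$$v(l)-\frac1k\le-\frac1{2k}\,\mathbb E\big[w(\pi)\mathbb 1[\pi_2=l]\big]\le-\frac{(q/6)^{\binom k2}}{2k^2}.$$
Lemma 1 completes the proof. ∎

**Proof of the achievability parts of Theorems 3 and 4.** Draw $h\sim\lambda$, and output $+1$ if $h(x)=a$, $-1$ if $h(x)=b$, and a fair sign otherwise. This comparison has depth one and bias $\gamma$. Lemma 5 with $d=d_\gamma$ gives the bound on $r^*$.

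For the edge, let $d=\lceil2\Lambda\rceil$. If $d\ge d_\gamma$, the same trees suffice. Otherwise, let $t$ be the largest odd integer at most $r/(k(k-1)d)$, so that $t\ge r/(3k^2d)$. The majority of $t$ independent signs of mean $\xi$ has a mean that is odd and increasing in $\xi$, with derivative at least $c\sqrt t$ on $[0,t^{-1/2}]$. Majorities of the comparisons above therefore have bias at least
$$c\gamma\sqrt t\ \ge\ \frac{c\,e^{-\Lambda/2}}{k\sqrt{3d}}\ \ge\ e^{-\Lambda}\ \ge\ 2^{1-d},$$
and Lemma 5 applies again. ∎

**Comparison with one-against-all.** Take $\xi_{ab}=v(a)-v(b)$, $d=d_\gamma$ and $j=\lceil\log_3(2k)\rceil$. The expression
$$1-\sum_{b\ne a}\big(Q(-\xi_{ab})/Q(\xi_{ab})\big)^j$$
is positive when $a$ is correct and negative otherwise. Clearing denominators gives a polynomial of degree $O(k\log k\log(1/\gamma))$, as in Beigel et al. (1995). The $k$ polynomials obtained in this way have the right signs but incomparable magnitudes. The uniform condition also requires them to sum to zero, and we next show that this raises the degree.

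## 5. Lower bounds

### 5.1 Selectors and their growth

For a vector-valued polynomial $f(z)=\sum_\alpha a_\alpha z^\alpha$ on $\mathbb C^s$, we use the norms of Bargmann (1961),
$$\|f\|_\rho^2=\mathbb E|f(\rho Z)|^2=\sum_\alpha\rho^{2|\alpha|}\alpha!\,|a_\alpha|^2,\qquad\|f\|=\|f\|_1 .$$
Here $Z$ has density $\pi^{-s}e^{-|z|^2}$, and $|\alpha|$ is the total degree. These norms are unchanged by unitary changes of coordinates.

The *frequency* $N_f(\rho)=d\ln\|f\|_\rho/d\ln\rho$ is the mean of $|\alpha|$ under the weights in this sum. It is non-decreasing in $\rho$ and at most $\deg f$. Let $f_{<d}$ and $f_{\ge d}$ be the parts of $f$ of degree below $d$ and at least $d$. For $f\neq0$ and $\rho\le\rho'$,
$$(\rho'/\rho)^{N_f(\rho)}\le\frac{\|f\|_{\rho'}}{\|f\|_\rho}\le(\rho'/\rho)^{N_f(\rho')},\tag2$$
$$\|f_{<d}\|_{\rho'}\le(\rho'/\rho)^d\|f\|_\rho,\qquad\|f_{\ge d}\|_\rho\le(\rho/\rho')^d\|f\|_{\rho'},\tag3$$
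$$|f(z)|\le e^{|z|^2/(2\rho^2)}\|f\|_\rho.\tag4$$
The first two follow from the definitions, and the last from Cauchy–Schwarz.

**Definition 6.** Label $y$ *wins* at $x\in\mathbb R^s$ if $x_y\ge1$ and $x_y\ge x_l+1$ for all $l\ne y$. For $s\le k$, a polynomial $f:\mathbb C^s\to\mathbb C^k$ with real coefficients is an *$R$-selector* if, whenever $y$ wins at $x\in[-R,R]^s$,
$$|f(x)|\le5k\,f_y(x)\qquad\text{and}\qquad f_l(x)\le0\ \text{ for all } l\in[s]\setminus\{y\}.$$

If the components of $f(x)$ sum to zero and all but $f_y(x)$ are non-positive, then $|f(x)|\le2f_y(x)$, so the first requirement holds automatically. The following theorem is proved in the appendix.

**Theorem 7 (Growth).** *If $\ln R\ge C'\ln k$, every non-zero $R$-selector in $k$ variables satisfies*
$$N_f(R^{0.9})\ge c\,\theta(\ln R)\,k^2\ln R .$$

### 5.2 From trees to selectors

Let $p(z)_l=1/k+2\gamma(z_l-\frac1k\sum_jz_j)$. For real $x$ with all $|x_l|\le1/(4k\gamma)$, this is a probability vector. If $y$ wins at $x$, then $p(x)_y$ exceeds the other entries by at least $2\gamma$.

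**Proof of the lower bound in Theorem 3.** Let $r=r^*(k,\gamma)$ and $R=1/(4k\gamma)$. For each $n$, take a distribution on trees of depth $r$ with positive uniform edge on $\mathcal I_n$. Following Minsky and Papert (1969), apply it to a random permutation of a string with symbol frequencies $p$. A leaf whose path contains symbol $l$ exactly $\alpha_l$ times is reached with probability $\prod_l(np_l)_{\alpha_l}/(n)_{|\alpha|}$, in falling-factorial notation.

The probability of output $l$, minus $1/k$, is thus a polynomial $g^n_l(p)$ of degree at most $r$. At the frequencies of an example labeled $y$, these polynomials sum to zero, and $g^n_l<0$ for $l\ne y$.

Scale the non-zero polynomials $g^n(p(z))$ to unit norm. They lie in a finite-dimensional space, so a subsequence converges to some $f\ne0$. If $y$ wins at $x\in[-R,R]^k$, then $p(x)$ is a limit of frequency vectors of examples of $\mathcal I_n$ labeled $y$. Hence $\sum_lf_l(x)=0$ and $f_l(x)\le0$ for $l\ne y$. So $f$ is an $R$-selector, and $r\ge N_f(R^{0.9})$. Since $\ln R\ge L/2$, Theorem 7 gives the result. ∎

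**Proof of the upper bound in Theorem 4.** Suppose $\varepsilon=\varepsilon^*(k,\gamma,r)>0$, and let $R=1/(4k\gamma\sqrt r)$. For each $n$, take a distribution on trees with uniform edge at least $\varepsilon$ on $\mathcal I_n$. This time feed it independent symbols drawn from $p(z)$. Let $f^n_l(z)$ be the probability of output $l$, minus $1/k$. This is a polynomial of degree at most $r$.

For complex $a$ we have $|1/k+a|\le1/k+\operatorname{Re}a+k|a|^2/2$. Therefore
$$1\le\sum_l|p(z)_l|\le1+2k\gamma^2|z|^2\qquad(z\in\mathbb C^k).$$
The moduli of the leaf probabilities of a tree sum to at most $(\sum_l|p_l|)^r$. It follows that $|f^n(z)|\le2\exp(2rk\gamma^2|z|^2)$, and so
$$\|f^n\|_R^2\le4\,\mathbb E\,e^{|Z|^2/(4k)}=4\big(1-\tfrac1{4k}\big)^{-k}\le9 .$$

Take a subsequential limit $f$. Its components sum to zero. By the law of large numbers, $f_l(x)\le-\varepsilon/k$ whenever some $y\ne l$ wins at $x\in[-R,R]^k$. Thus $f$ is an $R$-selector with $f_1(1,0,\dots,0)\ge\varepsilon/2$. By (4) and (2),
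$$\varepsilon\le2e^{1/2}\|f\|_{R^{0.9}}\le10\,R^{-N_f(R^{0.9})/10}.$$
Since $\ln R\ge\Lambda/3$, Theorem 7 gives the result. The factor $10$ is absorbed because $\theta\ge1/k$ and $\Lambda$ is large. ∎

### 5.3 Rational approximation of the argmax

The same argument settles a question that does not mention boosting.

**Corollary 8.** *Consider real polynomials $P_0,P_1,\dots,P_k$ such that $P_0(x)>0$ and*
$$\big|P_l(x)/P_0(x)-\mathbb 1[l=y]\big|\le1/3\qquad\text{for all } l\in[k]$$
*whenever $x\in[0,1]^k$ and $x_y\ge\gamma+\max_{l\ne y}x_l$. Their least possible maximum degree obeys both bounds of Theorem 3. In particular, it is $\Theta(k^2\ln(1/\gamma))$ when $\ln(1/\gamma)\ge C'\ln^4k$.*

**Proof.** For the upper bound, use the weights of Lemma 5 with $\xi_{ab}=x_a-x_b$ and $d=d_\gamma$. Put $P_l=\sum_{\pi_1=l}w(\pi)$ and $P_0=\sum_{l\ge1}P_l$. Summing (1) over $l\ne y$ gives $P_y/P_0\ge2/3$.

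For the lower bound, let $f_l=P_l-P_0/2$. Then $f_y\ge P_0/6$, the other components are negative, and all have modulus at most $5P_0/6$. Substituting $x_l=1/2+\gamma z_l$ gives a non-zero $1/(2\gamma)$-selector, and Theorem 7 applies. ∎

## 6. Conclusion

We have measured how much more the fixed edge-over-random conditions demand than the minimal one. On data that stumps can boost with margin $\gamma$, the uniform condition can require trees of depth $\Theta(k^2\log(1/\gamma))$ to hold at all, and depth nearly $1/\gamma^2$ to hold with a polynomial edge. This gives a quantitative reason to prefer algorithms, such as AdaBoost.MM, whose guarantees assume only boostability.

These are worst-case statements about the conditions, which quantify over all cost matrices. A particular run of a booster may meet only easy ones. We do not know whether the factor $\theta$ can be removed when $\ln(1/\gamma)$ lies between $C'\ln k$ and $\ln^4k$, and we have not determined the answer for larger margins.

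## Appendix

We prove Theorem 7 by induction on the number of variables. The induction rests on a closure property that is immediate from Definition 6.

*Freezing.* Let $f$ be an $R$-selector in $s$ variables and let $S\subseteq[s]$. Fix the variables outside $S$ at values in $[-R,0]$, and shift those in $S$ by a common amount $b\in[0,R]$. After renumbering, the result is an $(R-b)$-selector in $|S|$ variables.

### From real points to the Gaussian norm

**Lemma 9.** *Let $g$ be a vector-valued polynomial in $s$ variables of degree at most $d$, where $d\ge s$.*

*(a) The norms of its coefficients sum to at most $48^d\sup_{[0,1]^s}|g|$.*

*(b) For any closed orthant $O\subset\mathbb R^s$, $\ \|g\|\le100^d\sup\{|g(x)|:x\in O,\ |x|^2\le d\}$.*

**Proof.** (a) Expand $g$ in products of orthonormal Legendre polynomials on $[0,1]$. There are at most $2^{d+s}\le4^d$ terms, and each has a coefficient of norm at most $\sup|g|$. The absolute monomial coefficients of the $j$th such polynomial sum to $\sqrt{2j+1}\,P_j(3)\le12^j$, where $P_j$ is the usual Legendre polynomial.

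(b) By symmetry, take the positive orthant. For each $\alpha$ with $|\alpha|\le d$, apply (a) to $g(\sqrt{\alpha_1}t_1,\dots,\sqrt{\alpha_s}t_s)$. Its coefficient of $t^\alpha$ has norm at least $\sqrt{\alpha!}\,|a_\alpha|$, and its arguments lie in the stated set. Square and sum over the at most $4^d$ indices $\alpha$. ∎

### A bounded number of labels

We use the following result of Sherstov (2013, Theorem 1.10 in the arXiv version): every real polynomial that represents in sign the conjunction of two majorities on disjoint sets of $M$ bits has degree $\Omega(\ln M)$.

**Lemma 10.** *There is an absolute $c_0>0$ such that, for all sufficiently large odd $M\ge5k$, every non-zero $5M$-selector in $3\le s\le12$ variables has $N_f(M^8)\ge c_0\ln M$.*

**Proof.** Let $i,j$ range over the odd integers in $[-M,M]$. By Sherstov's theorem, there is an integer $d=\Theta(\ln M)$, with $12\le d\le M$, such that no polynomial in $(i,j)$ of degree below $d$ is positive when $i,j>0$ and negative elsewhere. By Gordan's theorem, there are numbers $\psi_{ij}$ with $\sum|\psi_{ij}|=1$ that are non-negative when $i,j>0$, non-positive elsewhere, and orthogonal to all polynomials of degree below $d$.

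Let $a^{ij}=(2,\,2-4i,\,-4j,\,0,\dots,0)$ and $t\in[0,1]^s$. The first three coordinates of $a^{ij}$ differ pairwise by at least $2$, and the largest is at least $2$. So some label wins at $a^{ij}+t$, and it is label $1$ exactly when $i,j>0$. These points lie in $[-5M,5M]^s$ and have norm at most $6M$.

Normalize $\|f\|_{M^8}=1$. By (3) and (4), at these points $|f_{\ge d}|\le\tau:=2(6/M^7)^d$. The signs of $\psi$ and $f_1$ agree, so orthogonality gives
$$\sum_{i,j}|\psi_{ij}|\,|f_1(a^{ij}+t)|=\sum_{i,j}\psi_{ij}\,(f_{\ge d})_1(a^{ij}+t)\le\tau .$$
Since $\sum\psi_{ij}=0$, some pair $i,j>0$ has $\psi_{ij}\ge1/(2M^2)$. Call its point $a$. On the whole box $a+[0,1]^s$ we get $|f|\le5kf_1\le2M^3\tau$, and hence $|f_{<d}|\le3M^3\tau$.

If $|x|^2\le d$, each coordinate of $x-a$ has modulus at most $5M$. Lemma 9(a), applied on the box, gives $|f_{<d}(x)|\le(240M)^d\cdot3M^3\tau$. Lemma 9(b) and (3) now give, for large $M$,
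$$\|f\|\le(24000M)^d\cdot3M^3\tau+M^{-8d}\le M^{-4d}.$$
By (2), $N_f(M^8)\ge d/2$. ∎

### Points that do not cluster

For $z\in\mathbb C^s$ and $S\subseteq[s]$, let $I_S(z)=\min_{a\in\mathbb C}\sum_{l\in S}|z_l-a|^2$. The next lemma loses almost nothing in the constant $J$ when $u\ll s$, which is what allows us to iterate it.

**Lemma 11.** *Let $u\le s$ be a positive integer and $J>0$. If $I_S(z)\ge J|S|^2$ whenever $u/4\le|S|\le u$, then $|z|^2\ge Js^2\big(1-\frac u{3s}\big)$.*

**Proof.** For $a\in\mathbb C$, let $h(a)=\sum_l\max\{0,\,Ju-|z_l-a|^2\}$, and let $m$ be the number of positive terms. Then $m<u$, since otherwise some set of size $u$ would have $I_S<Ju^2$. If $m<u/4$, then $h(a)\le Jum$. Otherwise $h(a)\le Jum-Jm^2$. In both cases $h(a)\le H:=Ju^2/4$.

Integrating over the plane,
$$V:=\int h=\frac{\pi s(Ju)^2}2,\qquad\int|a|^2h=V\Big(\frac{|z|^2}s+\frac{Ju}3\Big).$$
Among functions with values in $[0,H]$ and integral $V$, the second integral is smallest for $H$ times the indicator of a centered disc, where it equals $V^2/(2\pi H)=V\cdot Js$. Hence $|z|^2/s+Ju/3\ge Js$. ∎

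### The inductive step

Let $\mathsf P(s,R,\rho,J)$ be the statement that every non-zero $R$-selector in $s$ variables has $N_f(\rho)\ge Js^2$. It remains true if $R$ or $\rho$ increases, or if $J$ decreases.

**Lemma 12.** *Let $\kappa\ge10$ and $12\le u\le s\le\min\{\kappa u,k\}$ be integers, and let $Ju\ge300\kappa^3$. Suppose $\mathsf P(m,R,\rho,J)$ holds for all integers $m\in[u/4,u]$. Then, with $\sigma=\rho e^{300\kappa^3}$,*
$$\mathsf P\Big(s,\ R+\sigma s\sqrt{2J},\ 10^6\sigma,\ \big(1-\tfrac4\kappa\big)\big(1-\tfrac u{3s}\big)J\Big)$$
*holds.*

**Proof.** Write $\eta=1/\kappa$, $A=10^6$ and $D=Js^2$, and note that $D\ge300\kappa^3s$. Let $f$ be a non-zero $(R+\sigma\sqrt{2D})$-selector. Put $F(z)=f(\sigma z)$, scaled so that $\|F\|=1$. If $N_F(A)\ge D$ we are done. By (2), we may therefore assume
$$\|F\|_a\le a^D\qquad(1\le a\le A).\tag5$$

*Step (i): $F$ nearly vanishes to high order on each cluster.* Fix $S\subseteq[s]$ of size $m\in[u/4,u]$, and let $\nu=Jm^2\ge D/(16\kappa^2)$. Make a real orthogonal change of coordinates $z\mapsto(\zeta,b,w)$. Here $b=m^{-1/2}\sum_{l\in S}z_l$, the vector $\zeta\in\mathbb C^{m-1}$ describes the part of $z_S$ with sum zero, and $w$ lists the coordinates outside $S$. Then $I_S(z)=|\zeta|^2$. Expand
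$$F=\sum_\alpha\frac{\zeta^\alpha}{\sqrt{\alpha!}}\,G_\alpha(b,w),$$
and collect the $G_\alpha$ with $|\alpha|<(1-\eta)\nu$ into one vector-valued polynomial $G$. We claim that
$$\|G\|\le e^{-D}.\tag6$$

Take real $b\ge0$ and $w\le0$ with $b^2+|w|^2\le2D$. For $v\in\mathbb C^S$, let $\varphi(v)$ be the value of $F$ at the point with $z_l=v_l+b/\sqrt m$ on $S$ and with $w$ outside $S$. Then $\varphi(\cdot/\sigma)$ arises from $f$ by freezing, so it is an $R$-selector. Thus either $\varphi=0$ or $N_\varphi(\rho/\sigma)\ge\nu$.

In the orthogonal coordinates for $v$, the coefficient of $\zeta^\alpha$ in $\varphi$ is $G_\alpha(b,w)/\sqrt{\alpha!}$. So (3) and (2) give
$$|G(b,w)|\le\|\varphi_{<(1-\eta)\nu}\|\le(\sigma/\rho)^{(1-\eta)\nu}\|\varphi\|_{\rho/\sigma}\le(\rho/\sigma)^{\eta\nu}\|\varphi\|\le e^{-18D}\|\varphi\| .$$
By (4) and (5) at radius $2$, we have $|\varphi(v)|^2\le e^{|v|^2/2+D}4^D$. Hence $\|\varphi\|^2\le2^m(4e)^D\le25^D$, and $|G(b,w)|\le A^{-D}$.

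This bounds $G$ on part of an orthant. To pass to its norm, observe that $\|G\|_A\le\|F\|_A\le A^D$, so $\|G_{\ge2D}\|\le A^{-D}$ by (3). By (4), $|G_{\ge2D}|\le(e/A)^D$ at the points considered above, and therefore $|G_{<2D}|\le2(e/A)^D$ there. Lemma 9(b) with $d=2D$ yields
$$\|G\|\le100^{2D}\cdot2(e/A)^D+A^{-D}\le e^{-D},$$
which is (6).

*Step (ii): clusters are unlikely.* Let $\mu$ be the probability distribution on $\mathbb C^s$ with density $|F(z)|^2\pi^{-s}e^{-|z|^2}$. Integrating out the phases of the coordinates of $\zeta$ removes all cross terms. So under $\mu$, the variable $|\zeta|^2$ is a mixture of Gamma variables of shape $|\alpha|+m-1$, with weights $\|G_\alpha\|^2$.

A Gamma variable of shape $a$ falls below $(1-\eta)a$ with probability at most $e^{-\eta^2a/2}$. Together with (6), this gives
$$\mu\big[I_S<(1-\eta)^2Jm^2\big]\le e^{-2D}+e^{-\eta^2\nu/4}\le2e^{-s-\kappa}.$$
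The last inequality uses $\eta^2\nu/4\ge Ju^2/(64\kappa^2)\ge2\kappa u\ge s+\kappa$. There are at most $2^s$ sets $S$, so with probability at least $1-\eta$ none of these events occurs.

*Step (iii): the second moment.* When none occurs, Lemma 11 applies with $(1-\eta)^2J$ in place of $J$. The Gamma calculation in all $s$ coordinates gives $\mathbb E_\mu|z|^2=N_F(1)+s$. Therefore
$$N_F(1)\ge(1-\eta)^3\Big(1-\frac u{3s}\Big)D-s\ge(1-4\eta)\Big(1-\frac u{3s}\Big)D,$$
because $s\le2\eta D/3$. Finally, $N_f(A\sigma)=N_F(A)\ge N_F(1)$. ∎

### Proof of Theorem 7

Let $M$ be the largest odd integer at most $R^{1/10}$, and set
$$J_0=\frac{c_0\ln M}{144},\qquad t=\lceil\ln k\rceil\le2\ln k,\qquad\kappa=\Big\lfloor\Big(\frac{c_1\ln M}{\ln k}\Big)^{1/3}\Big\rfloor .$$
Choose the absolute constant $c_1$ small enough that $J_0\ge300\kappa^3$ and $301\kappa^3t\le\ln M$. Then choose $C'$ large enough that $\kappa\ge10$, that Lemma 10 applies, and that $tk\sqrt{2J_0}\le M/2$. Define
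$$s_j=12\kappa^j,\qquad\rho_j=M^8e^{301\kappa^3j},\qquad R_j=5M+jk\sqrt{2J_0}\,M^9,$$
and $J_j=\frac13J_0(1-5/\kappa)^{j-1}$ for $j\ge1$. For $j\le t$ we have $\rho_j\le M^9$ and $R_j\le M^{10}$.

We show by induction on $j\le t$ that $\mathsf P(s,R_j,\rho_j,J_j)$ holds for all $3\le s\le\min\{s_j,k\}$. The case $j=0$ is Lemma 10.

In passing from $j$ to $j+1$, sizes $s\le s_j$ are covered by monotonicity. For $s_j<s\le\min\{s_{j+1},k\}$, apply Lemma 12 with $u=\max\{12,\lceil s/\kappa\rceil\}\le s_j$.

- If $j=0$, then $J_0u\ge300\kappa^3$, and $J$ is multiplied by at least $\frac35\cdot\frac23>\frac13$.
- If $j\ge1$, then $J_ju\ge4J_0(\kappa-5)^{j-1}\ge300\kappa^3$. Also $u\le2s/\kappa$, so $J$ is multiplied by at least $1-5/\kappa$.

In both cases the new radius is at most $\rho_{j+1}$ and the new range is at most $R_{j+1}$. This completes the induction.

Since $s_t\ge k$, $R_t\le R$ and $\rho_t\le R^{0.9}$, every non-zero $R$-selector in $k$ variables has
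$$N_f(R^{0.9})\ge J_tk^2\ge\tfrac13J_0\,e^{-20(\ln k)/\kappa}\,k^2\ge c\,\theta(\ln R)\,k^2\ln R .\qquad∎$$
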